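# Optimal Uniform Confidence Intervals for Counterfactuals without the Isolation Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottou et al. (2013) bound the counterfactual performance of a family of interventions, uniformly over the family, assuming independent and identically distributed trials. We allow the outcomes to react arbitrarily to the past, and we determine the best possible width of such bounds. For every family, sample size, and confidence level of at least 7/8, a single convex program yields importance weights whose intervals are within a universal constant of the narrowest that any procedure can guarantee. Neither overlap nor a capacity condition is required.

## 1. Introduction

A system that randomizes its decisions can later estimate how other decision rules would have performed. When many rules are compared on the same data, their confidence intervals must hold simultaneously.

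Bottou et al. (2013, Section 6.2) obtain such intervals by clipping the importance weights. An *inner* interval accounts for the clipped mass. An *outer* interval, derived from a covering number, accounts for the sampling error. The result rests on their *isolation assumption*, under which the trials are independent and identically distributed. As they point out, this assumption is only approximate, because users and advertisers react to what the system does. Their result also leaves open whether another method could give much narrower intervals.

This work treats the two issues together. We drop the isolation assumption on the outcomes, and we choose the weights of the whole family jointly instead of clipping them one by one. Our main theorem states that *if any procedure guarantees a given collection of widths in this setting, then a weighted average guarantees the same widths up to a universal constant.*

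For the practitioner, the outcome is (*i*) an explicit interval that remains valid under drift and feedback. For the theorist, it is (*ii*) a formula for the minimax width of every family of interventions, with no logarithmic gap, and (*iii*) a lower bound technique in which the environment hides a large signal in data that have exactly the law of pure noise.

Section 2 describes the model. Section 3 states the results and discusses earlier work. Section 4 proves the main theorem from three lemmas. The appendices prove these lemmas and the auxiliary results.

## 2. Counterfactuals without Isolation

### 2.1 Data Collection

The system draws a reweighting variable $s\in S$, for instance a reserve price multiplier, from a known distribution $\mu$. Outcomes are bounded, and we rescale them to $[-1,1]$. Each round $i=1,\dots,n$ has three steps.

1. The *environment* chooses a conditional distribution of the outcome given $s$, with mean $r_i(s)$. It may use private randomness and all the previous rounds.
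2. The system draws $s_i\sim\mu$, independently of everything so far.
3. The outcome $y_i$ is drawn from the chosen distribution at $s_i$, and the pair $(s_i,y_i)$ is logged.

An intervention $\theta$ replaces $\mu$ by a known distribution $P^\theta$. The family $\Theta$ of interventions is countable; a continuous parameter is handled through a dense subset. We allow $P^\theta$ to be any finite signed measure, so that differences between interventions are covered. It may have a part that is singular with respect to $\mu$. We write $w_\theta$ for the density of its absolutely continuous part.

We ask the following question.

> *"What would the average outcome have been if each round, taken in the state in which we found it, had been served by intervention $\theta$?"*

The answer is the random quantity
$$Y^\theta=\frac1n\sum_{i=1}^n\int r_i\,dP^\theta .$$
Under isolation all the $r_i$ equal one fixed function, and $Y^\theta$ is the counterfactual expectation of Bottou et al. In general $Y^\theta$ reflects the reactions to the logged decisions. It does not include the reactions that the intervention itself would have caused.

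### 2.2 Attainable Widths

Well explored interventions deserve narrower intervals than poorly explored ones. We therefore describe the half-widths by a *profile* $\rho:\Theta\to(0,\infty)$.

The profile $\rho$ is *attainable at level $\delta$* if there are estimators $\widetilde Y^\theta$, possibly nonlinear and randomized, such that in every environment
$$\mathbb P\big\{\forall\theta\in\Theta,\ |\widetilde Y^\theta-Y^\theta|\le\rho(\theta)\big\}\ge1-\delta .$$
Throughout, $0<\delta\le1/8$ and $t=\log(2/\delta)$. The letter $C$ denotes a universal constant that may change from line to line.

## 3. Uniform Confidence Intervals

### 3.1 Inner and Outer Intervals

Choose bounded weight functions $\varphi_\theta:S\to\mathbb R$ and let
$$\widehat Y^\theta=\frac1n\sum_{i=1}^n y_i\,\varphi_\theta(s_i).$$
The *inner half-width* is the total variation norm
$$b_\theta=\|P^\theta-\varphi_\theta\,\mu\|_{\rm TV}=\sup_{|r|\le1}\Big|\int r\,dP^\theta-\int r\varphi_\theta\,d\mu\Big| .$$
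For clipped weights, this is the counterfactual mass lost by clipping.

The outer interval uses the expected shortfall (Rockafellar and Uryasev, 2002),
$$\mathrm{ES}_\delta(X)=\inf_{a\in\mathbb R}\Big\{a+\tfrac1\delta\,\mathbb E(X-a)_+\Big\}=\sup\big\{\mathbb E[\chi X]:\ 0\le\chi\le1/\delta,\ \mathbb E\chi=1\big\}.\tag{1}$$
It satisfies $\mathbb P\{X>\mathrm{ES}_\delta(X)\}\le\delta$. With independent $s_i\sim\mu$ and independent fair signs $\sigma_i$, define
$$\epsilon=2\,\mathrm{ES}_\delta\Big(\sup_\theta\frac1{n\rho(\theta)}\Big|\sum_{i=1}^n\sigma_i\varphi_\theta(s_i)\Big|\Big).$$
Neither $b_\theta$ nor $\epsilon$ depends on the environment.

**Theorem 1 (Validity).** *In every environment,*
$$\mathbb P\big\{\forall\theta\in\Theta,\ |\widehat Y^\theta-Y^\theta|\le b_\theta+\epsilon\,\rho(\theta)\big\}\ge1-\delta .\tag{2}$$

Appendix A gives the proof.

### 3.2 Optimal Weights

The half-widths in (2) are at most $W(\varphi)\,\rho(\theta)$, where
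$$W(\varphi)=\sup_\theta\frac{b_\theta}{\rho(\theta)}+\epsilon .$$
This function is convex in $\varphi=(\varphi_\theta)_{\theta\in\Theta}$, and minimizing it requires no outcome data.

**Theorem 2 (Optimality).** *For every $\mu$, family $(P^\theta)$, sample size $n\ge1$ and level $\delta\le1/8$, and for every profile $\rho$ attainable at level $\delta$, there are weights with $|\varphi_\theta|\le3n\rho(\theta)/t$ and*
$$W(\varphi)\le C .$$

Now let $\rho$ be any profile, and let $a^*$ be the infimum of the numbers $a$ for which $a\rho$ is attainable. Replacing $\rho$ by $a\rho$ divides $W$ by $a$. The two theorems therefore give
$$a^*\ \le\ \inf_\varphi W(\varphi)\ \le\ C\,a^* .\tag{3}$$
The constant from our proof is large. It enters only the comparison (3), and not the interval (2).

### 3.3 Comparison with Clipping

**Joint weights are necessary.** Let $\mu$ be uniform on $[0,1]$ and let $\rho\equiv1$. Let $w_0$ equal $3/2$ on $[0,1/2)$ and $1/2$ elsewhere. Consider all step densities with rational breakpoints and values in $\{1/2,3/2\}$ that differ from $w_0$ on a set of measure at most $1/n$. The choice $\varphi_\theta=w_0$ gives $W\le C\sqrt{t/n}$ by Hoeffding's inequality.

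Suppose instead that each $\varphi_\theta$ is a pointwise function of $w_\theta$, as with clipping or capping. If $b_\theta\le1/8$ for all $\theta$, then $|\varphi_\theta-w_\theta|\le1/4$ everywhere. Almost surely some member of the family has $w_\theta(s_i)=1+\sigma_i/2$ for all $i$. The supremum that defines $\epsilon$ then has mean at least $1/4$. Every such rule therefore has $W\ge1/8$, whatever the sample size.

**Variance sensitivity is preserved.** The interval of Bottou et al. shrinks when the observed variance is small. This property does not need isolation either.

**Proposition 3.** *Let $|\varphi_\theta|\le R$. Suppose that on any $2n$ points the functions $\varphi_\theta$ can be covered by $\mathcal N$ sup-norm balls of radius $R/n$. Put $H=\log(2n\mathcal N/\delta)$ and*
$$\bar Y^\theta=\frac1n\sum_i\int r_i\varphi_\theta\,d\mu,\qquad \widehat V^\theta=\frac1n\sum_i\big(y_i\varphi_\theta(s_i)-\widehat Y^\theta\big)^2 .$$
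*In every environment, with probability at least $1-\delta$, for all $\theta$,*
$$|\widehat Y^\theta-\bar Y^\theta|\le C\Big(\sqrt{\widehat V^\theta H/n}+RH/n\Big).$$

Appendix F gives the proof. For clipped weights this is their outer interval, up to constants and an additive $\log n$ in $H$. Their inner interval carries over unchanged, because its bias bound holds round by round and its estimation involves only the $s_i$. Intersecting the resulting interval with (2), and adding the error probabilities, keeps the benefits of both.

**Learning.** Let $\theta^*$ maximize the lower end of (2). On the event in (2), we have $Y^{\theta^*}\ge Y^\theta-2W(\varphi)\rho(\theta)$ for every $\theta$.

### 3.4 Context-Dependent Interventions

Interventions often depend on a context, such as the query. Independent contexts with a known distribution can be included in $s$. Otherwise, let $x_1,\dots,x_n\in\mathcal X$ be an arbitrary sequence that the experiment does not influence.

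Round $i$ now draws $s_i\sim\mu_{x_i}$, and $Y^\theta=\frac1n\sum_i\int r_i\,dP^\theta_{x_i}$. The weights $\varphi_\theta(x,s)$ may depend on the whole sequence. We define $b_\theta$ by averaging over the rounds, and $\epsilon$ with independent $s_i\sim\mu_{x_i}$.

**Corollary 4.** *Theorem 1 holds for every context sequence. If $\rho$ is attainable at level $\delta\le1/8$ for every sequence in $\mathcal X^n$, then every sequence admits weights with $W(\varphi)\le C$.*

Appendix E gives the proof. No context distribution has to be known.

### 3.5 Related Work

The uniform interval of Bottou et al. relies on the empirical Bernstein bound of Maurer and Pontil (2009). Swaminathan and Joachims (2015), Gabbianelli et al. (2024), Sakhi et al. (2024), Jin et al. (2025) and Wan et al. (2026) refine the estimator or its analysis. These works assume a fixed outcome distribution, although Jin et al. allow adaptive logging. They measure the family by a covering number, a cardinality, a divergence from a prior, or a combinatorial dimension. Waudby-Smith et al. (2024) allow changing outcome distributions and bound the running average value of a given policy.

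For a single linear functional, suitably chosen affine estimators are nearly minimax (Donoho, 1994; Juditsky and Nemirovski, 2009). Ma et al. (2022) give minimax results for a single target policy, and Kallus (2018) obtains weights by convex optimization. For many functionals, Juditsky and Nemirovski (2020) use a union bound, whose cost grows with their number. Hu et al. (2022) characterize a closely related problem for every function class, up to factors polynomial in the accuracy.

We know of no published result that determines the uniform width for every family up to a constant. The lower bounds just cited use independent trials, whereas ours uses feedback.

Theorem 1 and Proposition 3 adapt a known principle: independent inputs with adversarial labels are governed by classical Rademacher averages (Rakhlin et al., 2011). The main contribution is Theorem 2. Its proof borrows the following ideas.

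- Chaining with truncated distances is developed by Talagrand (2021). Rate-distortion descriptions of suprema are developed by Liu (2025). Bounding a selected linear form by mutual information follows Russo and Zou (2016).
- The bound on the integrated estimation error in Appendix D is the argument of Zadik (2026), applied with a fixed prior. See also Pathak and Zhivotovskiy (2026), Liu and Zadik (2026), and the preprint arXiv:2612.31552.
- Appendix C combines random Fourier features (Rahimi and Recht, 2007) with information bounds in the manner of Yang and Barron (1999).
- Recentering a signal at the current posterior is familiar from feedback coding (Schalkwijk and Kailath, 1966). The calculation in Section 4.3 is a form of the approximate conservation of entropy of Chen and Eldan (2022).

## 4. Hiding a Signal in the Noise

This section proves Theorem 2. We define a capacity of the family. When the capacity is large, an environment can move some $Y^\theta$ far from zero while producing pure noise, which contradicts attainability. When it is small, good weights exist.

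Fix an attainable profile $\rho$. The inner product $\langle\cdot,\cdot\rangle$, its norm $\|\cdot\|$, and the norm $\|\cdot\|_1$ all refer to the measure $\nu=n\mu$. All environments in this section have outcomes in $\{-1,1\}$, so they are specified by their means.

### 4.1 Removing the Large Weights

Let $F_\theta=t\,w_\theta/(n\rho(\theta))$. Obtain $f_\theta$ by truncating $F_\theta$ to $[-1,1]$ and rounding toward zero to a multiple of $1/n$.

**Lemma 5.** *For every $\theta$, we have $\|f_\theta\|^2\le13t$ and $\|tP^\theta/\rho(\theta)-f_\theta\,\nu\|_{\rm TV}\le14t$.*

*Proof.* Let $r$ be the truncation of $F_\theta$ to $[-1,1]$, modified on a $\mu$-null set to equal the sign of the singular part $P^\theta_{\rm sing}$. Then
$$\kappa:=\frac t{\rho(\theta)}\int r\,dP^\theta=\int\min(F_\theta^2,|F_\theta|)\,d\nu+\frac{t\,\|P^\theta_{\rm sing}\|_{\rm TV}}{\rho(\theta)}\ \ge\ \|r\|^2 .$$
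Put $\lambda=1/(2+3\sqrt{\kappa/t})$, and consider the two environments that play $\lambda r$ and $-\lambda r$ in every round. For $|u|\le1/2$, the Kullback–Leibler divergence between signs of means $u$ and $-u$ is $2u\operatorname{artanh}u\le8u^2/3$. The divergence between the two data distributions is therefore at most $8\lambda^2\kappa/3<t/2$.

If $\lambda\kappa>t$, the sign of $\widetilde Y^\theta$ distinguishes the two environments with both error probabilities at most $\delta$. This requires a divergence of at least $(1-2\delta)\log\frac{1-\delta}\delta$, which exceeds $t/2$ when $\delta\le1/8$. Hence $\kappa/t\le2+3\sqrt{\kappa/t}$, and so $\kappa\le13t$. Finally $\|f_\theta\|^2\le\kappa$, and the total variation norm is at most $\kappa+1$. ∎

Consequently, in every environment,
$$\Big|\frac{t\,Y^\theta}{\rho(\theta)}-\frac1n\sum_{i=1}^n\langle f_\theta,r_i\rangle\Big|\le14t .\tag{4}$$

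### 4.2 A Measure of Capacity

Until the end of Section 4.5, we replace $\Theta$ by a finite subfamily. The functions $f_\theta$ then generate a finite partition of $S$. We use only functions that are constant on its cells. After discarding null cells, we may thus treat $S$ as finite.

Let $\theta$ be drawn from a prior $\pi$. A *label* is a random variable $V$ generated from $\theta$ with fresh randomness. We write $I$ for mutual information. Define
$$d_k(g)=\int\min(4^kg^2,1)\,d\nu,\qquad R_k(\pi)=\inf\big\{I(\theta;V)+\mathbb E\,d_k(f_\theta-c_V)\big\},$$
where the infimum is over labels $V$ and functions $c_V:S\to\mathbb R$ determined by $V$. The *capacity* is
$$U(\pi)=\sum_{k\ge1}2^{-k}R_k(\pi),\qquad U_*=\sup_\pi U(\pi).$$
Taking $V=\theta$ shows that $U_*\le\log|\Theta|<\infty$.

The first lemma turns a small capacity into weights. Let $L$ be a bounded random linear form on $\mathbb R^S$, jointly distributed with $\theta$. For $\tau\ge0$, call $L$ *$\tau$-diffuse* if, for all labels $V$ and all functions $h_V:S\to[-1,1]$,
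$$\mathbb E\,L(h_V)\le I(\theta;V)+\tau+\mathbb E\|h_V\|^2 .$$

**Lemma 6.** *For every prior $\pi$ there are functions $\psi_\theta:S\to[-3,3]$ such that every $\tau$-diffuse form satisfies*
$$\mathbb E\|f_\theta-\psi_\theta\|_1+\mathbb E\,L(\psi_\theta)\le25\,\big(t+\tau+U(\pi)\big).$$

The second lemma measures $R_k$ with one fixed experiment.

**Lemma 7.** *For every $k$ there is a label $G_k$, whose conditional law given $\theta$ does not depend on the prior, such that for every $\pi$,*
$$I_\pi(\theta;G_k)\le R_k(\pi)\le49\,I_\pi(\theta;G_k).$$

The third lemma turns a large capacity into a signal. Call a family of functions $\xi_\theta:S\to[-1,1]$ *quiet for $\pi$* if
$$\Big\|\sum_\theta q(\theta)\,\xi_\theta\Big\|^2\le\mathrm{KL}(q\,\|\,\pi)\quad\text{for every distribution $q$ on $\Theta$.}\tag{5}$$
Taking $q=\pi$ shows that a quiet family has mean zero.

**Lemma 8.** *Every prior $\pi$ has a quiet family $\xi^\pi$ with $\mathbb E_\pi\langle f_\theta,\xi^\pi_\theta\rangle\ge U(\pi)/30$.*

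Appendices B, C and D prove these lemmas.

### 4.3 An Environment with Feedback

Consider the following environment. It secretly draws $\theta\sim\pi$. Before round $i$, it computes the posterior $\pi_i$ of $\theta$ given the logged history $\mathcal H_i=(s_j,y_j)_{j<i}$. It then plays
$$r_i=\xi^{\pi_i}_\theta .$$
Quiet families have mean zero, so $y_i$ is a fair sign given $\mathcal H_i$ and $s_i$. The data therefore have exactly the same law as in the *null environment*, which always plays $r_i=0$.

The risk is that the posterior concentrates and leaves no signal to play. We show that this does not happen.

Generate the label $G=G_k$ from $\theta$, independently of the rest. Let $q$ be the posterior of $\theta$ given $(G,\mathcal H_i)$. A sign of mean $u$ has divergence at most $u^2$ from a fair sign. By (5),
$$I(G;s_i,y_i\mid\mathcal H_i)\le\frac1n\,\mathbb E\Big\|\sum_{\theta'}q(\theta')\,\xi^{\pi_i}_{\theta'}\Big\|^2\le\frac1n\,\mathbb E\,\mathrm{KL}(q\,\|\,\pi_i)=\frac1n\,I(\theta;G\mid\mathcal H_i).$$
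Since $G$ is independent of the data given $\theta$, the chain rule gives
$$I(\theta;G\mid\mathcal H_{i+1})=I(\theta;G\mid\mathcal H_i)-I(G;s_i,y_i\mid\mathcal H_i)\ge\Big(1-\frac1n\Big)I(\theta;G\mid\mathcal H_i).$$
For the same reason, $I(\theta;G\mid\mathcal H_i)=\mathbb E\,I_{\pi_i}(\theta;G)$. Using $(1-1/n)^{n-1}\ge1/e$ and both sides of Lemma 7, we obtain
$$\mathbb E\,R_k(\pi_i)\ge\frac{R_k(\pi)}{49e}\qquad\text{for all $k$ and all $i\le n$.}$$
Thus a single environment preserves a constant fraction of every term of the capacity. This is why no logarithm appears in Theorem 2.

We sum over $k$ and apply Lemma 8 to each posterior. For every $1\le m\le n$, this gives
$$\gamma:=\frac1m\sum_{i=1}^m\langle f_\theta,r_i\rangle\qquad\text{satisfies}\qquad\mathbb E\gamma\ge\frac{U(\pi)}{4000}.\tag{6}$$

### 4.4 Bounding the Capacity

We now prove that
$$U_*\le Ct .\tag{7}$$
We may assume that $U_*\ge t$.

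**From expectation to probability.** Let $\xi$ be quiet for a prior $\pi'$. Let $A$ be a set with $\pi'(A)>0$, and draw $\theta$ from $q=\pi'(\cdot\mid A)$. For a label $V$ with posterior $q_V$, condition (5) gives
$$\mathbb E\langle\xi_\theta,h_V\rangle\le\mathbb E\big\|\mathbb E[\xi_\theta\mid V]\big\|^2+\mathbb E\|h_V\|^2\le\mathbb E\,\mathrm{KL}(q_V\|\pi')+\mathbb E\|h_V\|^2 .$$
Here $\mathbb E\,\mathrm{KL}(q_V\|\pi')=I_q(\theta;V)+\log(1/\pi'(A))$. The form $\langle\xi_\theta,\cdot\rangle$ is therefore $\log(1/\pi'(A))$-diffuse under $q$. Since $|\xi_\theta|\le1$, Lemma 6 yields
$$\mathbb E_q\langle f_\theta,\xi_\theta\rangle\le25\big(2U_*+\log(1/\pi'(A))\big).$$
Taking $A=\{\theta:\langle f_\theta,\xi_\theta\rangle>25(2U_*+x)\}$ shows that this set has probability at most $e^{-x}$. Hence $\mathbb E_{\pi'}\langle f_\theta,\xi_\theta\rangle_+^2\le CU_*^2$. Applying this to each posterior $\pi_i$ and using convexity, we get $\mathbb E\gamma_+^2\le CU_*^2$.

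Choose $\pi$ with $U(\pi)\ge U_*/2$, and let $c=1/16000$. By (6) and the Cauchy–Schwarz inequality,
$$2cU_*\le\mathbb E\gamma\le cU_*+\sqrt{\mathbb E\gamma_+^2\ \mathbb P\{\gamma\ge cU_*\}} .$$
So $\mathbb P\{\gamma\ge cU_*\}\ge p$ for a universal $p>0$, which does not depend on $m$.

**Amplification.** Fix a universal integer $N$ with $(1-p)^N\le0.1$. If $n<N$, then (7) holds because $R_k\le n$.

Otherwise, form $N$ blocks of $m=\lfloor n/N\rfloor\ge n/(2N)$ rounds. In each block, run an independent copy of the environment of Section 4.3. Its secret index $\theta_j$ is drawn at the start of the experiment, and its average (6) is denoted $\gamma_j$. Multiply the outcomes of block $j$, and hence their means, by an independent secret fair sign $\zeta_j$. Play zero in the remaining rounds. The data still have the null law.

With probability at least $0.9$, some block has $\gamma_j\ge cU_*$. Condition on the unsigned copies and take the first such $j$. The sum $\frac1n\sum_i\langle f_{\theta_j},r_i\rangle$ equals $\zeta_j(m/n)\gamma_j$ plus a term that does not involve $\zeta_j$. For at least one value of $\zeta_j$, its absolute value is at least $(m/n)\gamma_j$. Therefore
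$$\mathbb P\Big\{\max_{j\le N}\Big|\frac1n\sum_{i=1}^n\langle f_{\theta_j},r_i\rangle\Big|\ge\frac{cU_*}{2N}\Big\}\ge0.45 .\tag{8}$$

**Using attainability.** The estimators $\widetilde Y^\theta$ have the same joint law here as in the null environment, where all targets vanish. With probability at least $1-2\delta\ge0.75$, each $\widetilde Y^\theta$ is thus within $\rho(\theta)$ of both $0$ and $Y^\theta$. On this event,
$$|Y^\theta|\le2\rho(\theta)\quad\text{for all }\theta .\tag{9}$$
The events in (8) and (9) intersect. By (4), $cU_*/(2N)\le16t$, which proves (7).

### 4.5 Constructing the Weights

Let $P_0$ be the law of $z=(s_i,\sigma_i)_{i\le n}$ from Section 3.1, and write $z(g)=\sum_i\sigma_ig(s_i)$. Let $\mathcal Q$ be the set of joint laws of $(\theta,z)$ whose $z$-marginal is at most $e^tP_0$.

Under every $Q\in\mathcal Q$, the form $z(\cdot)$ is $t$-diffuse. Indeed, for $|h|\le1$,
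$$\log\mathbb E_{P_0}e^{z(h)}=n\log\int\cosh h\,d\mu\le\|h\|^2 .$$
The Donsker–Varadhan inequality, applied conditionally on $V$, then gives
$$\mathbb E\,z(h_V)\le I(z;V)+\mathrm{KL}(Q_z\|P_0)+\mathbb E\|h_V\|^2\le I(\theta;V)+t+\mathbb E\|h_V\|^2 .$$

The function $\mathbb E_Q[\|f_\theta-\psi_\theta\|_1+z(\psi_\theta)]$ is continuous, linear in $Q$, and convex in $\psi\in[-3,3]^{\Theta\times S}$. Both domains are compact and convex. For each $Q$, Lemma 6 and (7) bound its minimum over $\psi$ by $Ct$. By the minimax theorem, a single $\psi$ achieves this bound for every $Q$.

We claim that this $\psi$ satisfies
$$J(\psi):=\mathrm{ES}_\delta\Big(\sup_\theta\big[\|f_\theta-\psi_\theta\|_1+|z(\psi_\theta)|\big]\Big)\le Ct .\tag{10}$$
Take any density $\chi$ allowed in (1), and draw $z$ from $\chi P_0$. Let $\theta$ attain the supremum, and reverse all the signs $\sigma_i$ if $z(\psi_\theta)<0$. Reversal preserves $P_0$, so the resulting $z$ has law at most $(2/\delta)P_0=e^tP_0$. The resulting joint law belongs to $\mathcal Q$, which proves (10).

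We now return to the countable family and the original space $S$. Apply (10) to an increasing sequence of finite subfamilies that exhausts $\Theta$. A diagonal argument gives a subsequence along which every $\psi_\theta$ converges weakly in $L^2(\mu)$, to a limit bounded by 3. For each finite subfamily, $J$ is convex and norm continuous, hence weakly lower semicontinuous. The limit therefore satisfies (10) on every finite subfamily, and on all of $\Theta$ by monotone convergence.

Finally, set $\varphi_\theta=n\rho(\theta)\psi_\theta/t$. Lemma 5 gives $b_\theta/\rho(\theta)\le14+J(\psi)/t$, and by definition $\epsilon\le2J(\psi)/t$. Hence $W(\varphi)\le C$, and Theorem 2 is proved. ∎

## 5. Conclusion

Randomization alone supports uniform counterfactual confidence intervals, even when the outcomes react to the past. In this setting, weighted averages with jointly chosen weights are optimal up to a constant for every family of interventions, and (3) identifies the best width.

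The optimality concerns widths guaranteed over all environments with feedback. Favorable environments can permit narrower intervals, as Proposition 3 illustrates. We have also kept the logging distribution fixed, and assumed that the contexts read by the interventions are not influenced by the experiment. Removing these two restrictions, and minimizing $W$ efficiently for large families, are left open.

## Appendices

### A. Validity

Restrict to a finite subfamily, and view $\varphi(s)$ as a vector indexed by $\theta$. Condition on everything up to the environment's choice in round $i$. Let $D_i=y_i\varphi(s_i)-\int r_i\varphi\,d\mu$, and let $(s',y')$ be a conditionally independent copy of $(s_i,y_i)$. For every convex $\Psi$ and every vector $v$,
$$\begin{aligned}\mathbb E\Psi(v+D_i)&\le\mathbb E\Psi\big(v+\sigma_i[y_i\varphi(s_i)-y'\varphi(s')]\big)\\&\le\mathbb E\Psi\big(v+2\sigma_iy_i\varphi(s_i)\big)\le\mathbb E\Psi\big(v+2\sigma_i\varphi(s_i)\big).\end{aligned}$$
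The first step uses Jensen's inequality and symmetry, and the second uses convexity. The third holds because the average over $\sigma_i$ is an even convex function of $y_i\in[-1,1]$.

The last expression is a convex function of $v$ that does not depend on the past. We can therefore replace the increments one at a time, starting from round $n$:
$$\mathbb E\Psi\Big(\sum_iD_i\Big)\le\mathbb E\Psi\Big(2\sum_i\sigma_i\varphi(s_i)\Big).$$
Take $\Psi(v)=(\max_\theta|v_\theta|/(n\rho(\theta))-a)_+$, and pass to the whole family by monotone convergence. By (1), the expected shortfall of $\sup_\theta|\widehat Y^\theta-\bar Y^\theta|/\rho(\theta)$ is at most $\epsilon$. Since $|\bar Y^\theta-Y^\theta|\le b_\theta$ always holds, Theorem 1 follows. ∎

### B. Chaining

We prove Lemma 6. Choose labels $V_k$, conditionally independent given $\theta$, and functions $c_k$ determined by $V_k$, such that
$$I_k+D_k\le R_k(\pi)+1,\qquad I_k=I(\theta;V_k),\quad D_k=\mathbb E\,d_k(f_\theta-c_k).$$
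Put $c_0=0$. Then $D_0\le13t$ by Lemma 5.

Work at a fixed point $s$, and let $e_k=\min(4^k(f_\theta-c_k)^2,1)$. Let $K$ be the first $k\ge1$ with $|c_k-c_{k-1}|>3\cdot2^{-k}$, or $K=\infty$ if there is none. Define
$$h_k=\tfrac13\,2^k(c_k-c_{k-1})\,\mathbf 1\{k<K\},\qquad g=3\sum_{k\ge1}2^{-k}h_k .$$
The function $h_k$ is determined by $V_1,\dots,V_k$. Moreover $|h_k|\le1$ and $|g|\le3$. We claim that
$$h_k^2\le e_k+e_{k-1},\qquad|f_\theta-g|\le8\sum_{k\ge1}2^{-k}e_k .\tag{11}$$

The first bound is clear if $e_k$ or $e_{k-1}$ equals 1. Otherwise it follows from $3|h_k|\le\sqrt{e_k}+2\sqrt{e_{k-1}}$.

For the second bound, consider the indices $j<K$ with $|f_\theta-c_j|\le2^{-j}$. They include $j=0$, and each of them satisfies $|f_\theta-g|\le4\cdot2^{-j}$. If there are infinitely many, then $g=f_\theta$. Otherwise let $j$ be the last one. It suffices to check that $e_{j+1}=1$. If $j+1<K$, this holds by maximality. If $j+1=K$, then $|f_\theta-c_K|>3\cdot2^{-K}-2\cdot2^{-K}=2^{-K}$. This proves (11).

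Set $\psi_\theta=\mathbb E[g\mid\theta]$, and $\psi_\theta=0$ outside the support of $\pi$. The labels are independent of $L$ given $\theta$, so $\mathbb EL(\psi_\theta)=\mathbb EL(g)$. Conditional independence also gives $I(\theta;V_1,\dots,V_k)\le\sum_{j\le k}I_j$. By Jensen's inequality, (11) and diffuseness,
$$\begin{aligned}\mathbb E\|f_\theta-\psi_\theta\|_1+\mathbb EL(\psi_\theta)&\le\sum_{k\ge1}2^{-k}\Big[8D_k+3\Big(\sum_{j\le k}I_j+\tau+D_k+D_{k-1}\Big)\Big]\\&\le3\tau+\tfrac32D_0+\tfrac{25}2\big(U(\pi)+1\big).\end{aligned}$$
Since $t\ge\log16$, this is at most $25(t+\tau+U(\pi))$. ∎

### C. Capacity as Information

We prove Lemma 7. The label $G=G_k$ consists of $n$ observations $O_1,\dots,O_n$, independent given $\theta$. Each observation reveals three independent variables, $s\sim\mu$, a standard normal $\omega$, and $\alpha$ uniform on $[0,2\pi]$. It also reveals a sign with conditional mean
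$$a_\theta=\tfrac12\cos\big(2^k\omega f_\theta(s)+\alpha\big).$$

We use two elementary facts. First, for real $x$ and $x'$,
$$\mathbb E\big(\cos(\omega x+\alpha)-\cos(\omega x'+\alpha)\big)^2=1-e^{-(x-x')^2/2},$$
which lies between $\frac13\min((x-x')^2,1)$ and $\min((x-x')^2,1)$. Second, the divergence between signs of means $a,a'\in[-\frac12,\frac12]$ lies between $\frac12(a-a')^2$ and $\frac43(a-a')^2$.

Let $(V,c_V)$ be any candidate in the definition of $R_k(\pi)$. The information $I(\theta;G\mid V)$ is at most the expected divergence between the law of $G$ given $\theta$ and the law obtained by using $c_V$ in place of $f_\theta$. Hence
$$I(\theta;G)\le I(\theta;V)+I(\theta;G\mid V)\le I(\theta;V)+\tfrac13\,\mathbb E\,d_k(f_\theta-c_V).$$
This proves the first inequality.

By the chain rule, some index $i$ satisfies $I(\theta;O_i\mid O_{<i})\le I(\theta;G)/n$. Let $\theta'$ be a fresh draw from the posterior given $O_{<i}$. Let $\bar a$ be the average of $a_\theta$ under this posterior, evaluated at the variables $(s,\omega,\alpha)$ of $O_i$. Then
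$$I(\theta;O_i\mid O_{<i})\ge\tfrac12\,\mathbb E(a_\theta-\bar a)^2=\tfrac14\,\mathbb E(a_\theta-a_{\theta'})^2\ge\frac{\mathbb E\,d_k(f_\theta-f_{\theta'})}{48n}.$$
Also $I(\theta;\theta')\le I(\theta;G)$. Choosing $V=\theta'$ and $c_V=f_{\theta'}$ gives $R_k(\pi)\le49\,I(\theta;G)$. ∎

### D. Quiet Signals

We prove Lemma 8. Restrict $\Theta$ to the support of $\pi$. Let $\mathcal T$ be the set of real-valued families that satisfy (5), without the constraint $|\xi_\theta|\le1$. This set is closed and convex, and contains zero. It is bounded, as one sees by taking point masses in (5).

For a fixed $\xi$, the infimum over families $u=(u_\theta)$ of $\mathbb E\|f_\theta-u_\theta\|_1+\mathbb E\langle u_\theta,\xi_\theta\rangle$ equals $\mathbb E\langle f_\theta,\xi_\theta\rangle$ if all $|\xi_\theta|\le1$. It equals $-\infty$ otherwise. Since $\mathcal T$ is compact, the minimax theorem gives
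$$\max_{\xi\text{ quiet}}\mathbb E\langle f_\theta,\xi_\theta\rangle=\inf_u\Big\{\mathbb E\|f_\theta-u_\theta\|_1+\max_{\xi\in\mathcal T}\mathbb E\langle u_\theta,\xi_\theta\rangle\Big\}.\tag{12}$$
It suffices to show, for each $u$, that the expression in braces is at least $U(\pi)/30$.

**Gaussian couplings.** Let $B$ be a standard Gaussian vector in the Euclidean space $L^2(\nu)$. Let $\Gamma$ be the supremum of $\mathbb E\langle u_\theta,B\rangle$ over all couplings of $B$ with $\theta\sim\pi$.

A distribution with mean $v$ has divergence at least $\|v\|^2/2$ from the law of $B$. By data processing, $\xi_\theta=\mathbb E[B\mid\theta]/\sqrt2$ therefore belongs to $\mathcal T$ for every coupling. Thus
$$\Gamma\le\sqrt2\,\max_{\xi\in\mathcal T}\mathbb E\langle u_\theta,\xi_\theta\rangle .\tag{13}$$
Kantorovich duality states that
$$\Gamma=\inf_{a\in\mathbb R^\Theta}\Big\{\mathbb E\max_{\theta'}\big(\langle u_{\theta'},B\rangle-a_{\theta'}\big)+\mathbb E_\pi a_\theta\Big\}.\tag{14}$$

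**Integrated estimation error.** Now take $B$ independent of $\theta$. Let $V_\lambda=\lambda u_\theta+B$ and
$$\mathrm{mmse}(\lambda)=\mathbb E\big\|u_\theta-\mathbb E[u_\theta\mid V_\lambda]\big\|^2 .$$
For a fixed $a\in\mathbb R^\Theta$, consider
$$\Phi(\lambda)=\max_{\theta'}\Big\{\langle u_{\theta'}-u_\theta,B\rangle-\tfrac\lambda2\|u_{\theta'}-u_\theta\|^2-a_{\theta'}+a_\theta\Big\}\ \ge0 .$$
The maximizers are those of $\langle u_{\theta'},V_\lambda\rangle-\frac\lambda2\|u_{\theta'}\|^2-a_{\theta'}$. We can thus choose a maximizer $\hat\theta_\lambda$ that is a function of $V_\lambda$.

The function $\Phi$ is piecewise linear, with derivative $-\frac12\|u_{\hat\theta_\lambda}-u_\theta\|^2$. Integrating and taking expectations gives $\int_0^\infty\mathrm{mmse}(\lambda)\,d\lambda\le2\,\mathbb E\Phi(0)$. Since $\mathbb E\Phi(0)$ is the objective in (14),
$$\int_0^\infty\mathrm{mmse}(\lambda)\,d\lambda\le2\Gamma .\tag{15}$$

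**Bounding the capacity.** The identity of Guo et al. (2005) states that
$$I(\theta;V_\lambda)=\int_0^\lambda x\,\mathrm{mmse}(x)\,dx .$$
As $\mathrm{mmse}$ is nonincreasing, it implies $\lambda^2\,\mathrm{mmse}(\lambda)\le2I(\theta;V_\lambda)$. In the definition of $R_k$, take $V=V_{2^k}$ and $c_V=\mathbb E[u_\theta\mid V]$. We obtain
$$\begin{aligned}R_k(\pi)&\le I(\theta;V_{2^k})+2\cdot4^k\,\mathrm{mmse}(2^k)+2\,\mathbb E\,d_k(f_\theta-u_\theta)\\&\le5\,I(\theta;V_{2^k})+2\,\mathbb E\,d_k(f_\theta-u_\theta).\end{aligned}$$
For $x>0$, we have $\sum_{k:\,2^k\ge x}2^{-k}\le2/x$ and $\sum_k2^{-k}\min(4^kx^2,1)\le4x$. Together with (15), these give
$$U(\pi)\le10\int_0^\infty\mathrm{mmse}(\lambda)\,d\lambda+8\,\mathbb E\|f_\theta-u_\theta\|_1\le20\,\Gamma+8\,\mathbb E\|f_\theta-u_\theta\|_1 .$$
The lemma follows from (12), (13) and $20\sqrt2<30$. ∎

### E. Contexts

We prove Corollary 4. Appendix A applies unchanged when the distribution of $s_i$ depends on $i$ in a fixed way. This gives the first statement.

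For the second, fix a context sequence. Define a *pooled* problem whose reweighting variable is the pair $(x,s)$. The context $x$ follows the empirical distribution of the sequence, and $s$ follows $\mu_x$, or $P^\theta_x$ under intervention $\theta$. We apply Section 4 to this problem. Attainability was used there in only two places.

The first is Lemma 5. For the constant environments in its proof, the targets and the divergences are the same for the fixed sequence as for the pooled problem. The lemma therefore holds.

The second is the last step of Section 4.4. Run the amplified environment in the pooled problem, with independent contexts $x_1',\dots,x_n'$. Given these contexts, it is an admissible environment for that sequence, and its data have the null law. So (9) holds with probability at least $0.75$ for the targets associated with $x_1',\dots,x_n'$.

For such a target, at a secret index $\theta=\theta_j$, the difference inside the absolute value in (4) is the sum of two terms. One comes from the measure $tP^\theta/\rho(\theta)-f_\theta\nu$ and has mean absolute value at most $14t$. The other is the martingale
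$$\sum_{i=1}^n\Big(\int f_\theta(x_i',s)\,r_i(x_i',s)\,\mu_{x_i'}(ds)-\frac1n\langle f_\theta,r_i\rangle\Big),$$
whose variance is at most $13t$ by Lemma 5. The difference thus has mean absolute value at most $17t$. By Markov's inequality, it is at most $170Nt$ at all $N$ secret indices with probability at least $0.9$.

Since $0.45>0.25+0.1$, this event has a point in common with the events in (8) and (9). This proves (7). Section 4.5 then supplies weights with $W\le C$ for the pooled problem.

These weights have the same $b_\theta$ for the fixed sequence. It remains to compare the two values of $\epsilon$. Generate the pooled sample by drawing $n$ round indices with replacement. At the first occurrence of an index, use the pair $(s_i,\sigma_i)$ of the fixed-sequence sample. At later occurrences, use fresh pairs.

Given the fixed-sequence sample, the pooled signed sum has conditional mean $1-(1-1/n)^n\ge1/2$ times the fixed-sequence signed sum. By Jensen's inequality and (1), passing to the fixed sequence at most doubles $\epsilon$. ∎

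### F. Empirical Bernstein Intervals

We prove Proposition 3. Rescale so that $R=1$. Draw two independent points from $\mu$ for each round in advance. In round $i$, draw an outcome for both points, and toss a fair coin to decide which pair is the real one, $(s_i,y_i)$. The other pair $(s_i',y_i')$ is never shown to the environment.

For a function $|\varphi|\le1$, a number $|a|\le1$ and a number $|\lambda|\le1/20$, put
$$X_i=y_i\varphi(s_i)-a,\qquad X_i'=y_i'\varphi(s_i')-a,\qquad\Delta_i=\lambda(X_i-X_i')\big(1-2\lambda(X_i+X_i')\big).$$
Reversing the coin changes the sign of $\Delta_i$, so $e^{\Delta_i-\Delta_i^2/2}$ has conditional mean at most 1. Moreover $\Delta_i^2\le4\lambda^2(X_i^2+X_i'^2)$, and hence
$$\Delta_i-\tfrac12\Delta_i^2\ge\lambda(X_i-X_i')-4\lambda^2X_i^2 .$$
Conditionally on the $2n$ points, it follows that
$$\mathbb E\exp\sum_i\big[\lambda(X_i-X_i')-4\lambda^2X_i^2\big]\le1 .$$

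Changing $a$, or the values of $\varphi$, by at most $1/n$ changes the exponent by at most a universal constant. Summing over a cover therefore bounds the expected supremum over $\theta$ and $a$ by $Cn\mathcal N$. Jensen's inequality over the hidden pairs, given the real history, then gives
$$\mathbb E\sup_{\theta,a}\exp\Big(\lambda n(\widehat Y^\theta-\bar Y^\theta)-4\lambda^2\sum_i\big(y_i\varphi_\theta(s_i)-a\big)^2\Big)\le Cn\mathcal N .$$

Take $a=\widehat Y^\theta$. Apply Markov's inequality and a union bound over $\lambda=\pm2^{-j}/20$, for $0\le j\le\lceil\log_2n\rceil$. With probability at least $1-\delta$, for all $\theta$ and all these $\lambda$,
$$|\widehat Y^\theta-\bar Y^\theta|\le4|\lambda|\,\widehat V^\theta+\frac{CH}{n|\lambda|}.$$
Since $\widehat V^\theta\le1\le H$, the grid contains a value within a factor 2 of $\min\big(1/20,\sqrt{H/(n\widehat V^\theta)}\big)$. This value gives the stated bound. ∎
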